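# The optimal order of convergence for symmetric nonlinear eigenvalue problems of limited smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Rayleigh quotient iteration converges cubically to a simple eigenpair of an analytic problem $T(\lambda)v=0$ if $T(\lambda)$ is symmetric and the inner tolerances decrease with the error. We determine how far analyticity can be relaxed. Suppose that $T$ is real and has, besides a smooth part, $r\ge1$ terms with scalar coefficients of Hölder class $C^s$, where $1<s\le 3/2$. We show that the best worst-case order of convergence per linear solve is the positive root $q$ of
$$q^{r+1}=2s\,q^r+3-2s .$$
The lower bound holds in large or infinite dimension for every deterministic algorithm that uses real shifts and polynomially many matrix-vector products, even if the solves are exact and the scalar coefficients are known. A subspace version of inexact Rayleigh quotient iteration attains the optimal error exponent at every step. Thus $3/2$ derivatives are necessary and sufficient for a guarantee of cubic convergence.

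**Key words.** nonlinear eigenvalue problems, inexact Rayleigh quotient iteration, optimal order, Hölder continuity, subspace acceleration

**AMS subject classifications.** 65F15, 65H17, 65Y20.

## 1. Introduction

Nonlinear eigenvalue problems (NEPs) $T(\lambda)v=0$ are usually given as a sum of a few large matrices multiplied by scalar functions of $\lambda$. These functions describe, for instance, the frequency dependence of a material. When they are fitted to data, their higher derivatives may be very large or may not exist. For large problems, the main expense of a Newton-type method is the solution of linear systems with the matrices $T(\sigma)$. We therefore measure its speed by the order of convergence per solve.

Szyld and Xue [10] proved that inexact Rayleigh quotient iteration (IRQI), with tolerances proportional to the error, converges cubically if $T$ is analytic and the matrix $T(\lambda)$ is symmetric. They call the latter property *local symmetry*. They also note that two derivatives suffice for their analysis of residual inverse iteration, as in [6]. The theory of Rayleigh functionals used in [10] assumes a Lipschitz continuous derivative [8], and the more recent analysis of projection methods in [4] assumes analyticity. This raises two questions: how much smoothness does cubic convergence need, and what is the best that any algorithm can do with less?

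We answer both for real, locally symmetric problems with $r\ge1$ scalar coefficients of class $C^s$, $1<s\le3/2$. Define
$$m_k=0\ \ (k<0),\qquad m_0=1,\qquad m_{k+1}=2s\,m_k+(3-2s)\,m_{k-r}\ \ (k\ge0). \tag{1.1}$$
Let the initial error be at most $\varepsilon$, with $\varepsilon$ small. Our results are the following.

- Single-vector IRQI has order at least $2s$. For $s<3/2$ its order can be exactly $2s$.
- A subspace version of IRQI has error at most $(C\varepsilon)^{m_k}$ after $k$ solves (Theorem 3.4).
- For every deterministic algorithm in the model of Section 2.2, there is a well-conditioned symmetric problem on $\ell^2$ on which the error after $k$ solves is at least $(c\varepsilon)^{m_k}$, for all $k$ (Theorem 4.3).

Hence a single rough coefficient makes the problem strictly harder than a linear one. In this regime subspace acceleration raises the order of convergence, and not only the constant. For a fixed number of steps, the lower bound also holds for analytic problems of finite size with bounded $C^s$ norm (Corollary 5.2).

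The closest earlier results that we know concern other problems. Optimal orders for scalar root finding are determined in [2], and orders that depend on a Hölder exponent are obtained for a scalar method in [11]. Lower bounds for linear eigenvalue problems accessed by matrix-vector products are proved in [9]. The equation for $q$ resembles the one for the order of the multivariate secant method [7]. We know of no earlier lower bound for NEPs in terms of smoothness.

We borrow three ideas. The hard problem is built while the algorithm runs, following Nemirovsky and Yudin [5]. Approximations are extracted from a subspace by Jia's refined method [3]. The telescoping of determinants in Section 3.2 is familiar from sequential regression; see [1].

Section 2 fixes the problem class and the computational model. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 gives examples and consequences, and Section 6 concludes.

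## 2. Preliminaries

### 2.1. Problem description

We work in $\mathbb R^n$ or in the real space $\ell^2$. For $1<s\le 3/2$, a function is of class $C^s$ if its derivative is Hölder continuous with exponent $s-1$. We consider
$$T(\mu)=T_0(\mu)+\sum_{i=1}^r f_i(\mu)A_i,\qquad \mu\in[-1,1], \tag{2.1}$$
where $T_0\in C^{3/2}$ and the scalar functions $f_i$ are in $C^s$.

Let $\lambda\in[-\frac12,\frac12]$. We assume that $T(\lambda)$ is symmetric, that its kernel is spanned by a unit vector $v$, and that it has a bounded inverse $T(\lambda)^\dagger$ on $v^\perp$. We also assume $\beta=v^TT'(\lambda)v\neq0$, so that $\lambda$ is simple. We denote by $M$ a common bound for
$$\|T_0\|_{C^{3/2}},\quad \|f_i\|_{C^s},\quad \|A_i\|,\quad \|T(\lambda)^\dagger\|,\quad |\beta|^{-1}.$$

Let $x$ satisfy $v^Tx=1$, and let $t=\tan\angle(x,v)$ be small. The function $x^TT(\mu)x$ is $O(t^2)$ at $\mu=\lambda$, and its derivative is within $|\beta|/2$ of $\beta$ on a fixed neighborhood of $\lambda$. It has a unique zero there, the *Rayleigh functional* $\rho_F(x)$, and
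$$|\rho_F(x)-\lambda|\le Ct^2. \tag{2.2}$$

### 2.2. The computational model

For the lower bound it suffices to take $T_0(\mu)=A-\mu B$. An algorithm is given the functions $f_i$ and a starting vector $x_0$. It may make two kinds of queries.

- A *product* with a vector $b$ returns $Ab,Bb,A_1b,\dots,A_rb$.
- A *solve* with a shift $\sigma\in[-1,1]$ and a vector $b$ returns a solution of $T(\sigma)y=b$, or a null vector of $T(\sigma)$ if there is no solution.

Queries and outputs are arbitrary deterministic functions of the data and of all earlier answers. In particular, storage is unlimited, and projected nonlinear problems are solved at no cost.

After $k$ solves, the algorithm makes at most $L_k$ products and outputs a nonzero vector $x_k$ before the next solve. We assume that
$$L=\sum_{k\ge0}2^{-k}L_k<\infty. \tag{2.3}$$
This allows any polynomial growth of $L_k$. Some restriction is needed, since enough products can replace a solve. An exact solution meets every tolerance, so the lower bound also applies to algorithms that call an inexact solver.

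### 2.3. The exponents

Let $q=q(r,s)$ be the positive root of $q^r(q-2s)=3-2s$. Then $q=3$ if $s=3/2$, and $2s<q<3$ if $s<3/2$. Since the coefficients in (1.1) are nonnegative, $m_k$ lies between two positive constant multiples of $q^k$.

Put $\kappa_l=2s-1$ for $1\le l\le r$, and $\kappa_l=2$ for $l>r$. Taking differences shows that (1.1) is equivalent to
$$m_k=1+\sum_{j=0}^{k-1}\kappa_{k-j}m_j\qquad(k\ge0).$$

**Lemma 2.1.** *Let $z\in\mathbb R$ and $b_j\ge0$. Suppose that*
$$z_k\le z+\sum_{j=0}^kb_j+\sum_{j=0}^{k-1}\kappa_{k-j}z_j\qquad(k\ge0).$$
*Then $z_k\le m_k\big(z+\sum_{j\ge0}2^{-j}b_j\big)$.*

*Proof.* The sequence $zm_k+\sum_{j\le k}b_jm_{k-j}$ satisfies the recursion with equality, so it dominates $z_k$ by induction. Moreover $m_{k-j}\le2^{-j}m_k$, because $m_{k+1}\ge2m_k$. □

## 3. Variants of inexact Rayleigh quotient iteration

In this section, constants depend only on $r$, $s$, $M$ and the constant $K$ in the following algorithm.

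> **Algorithm 3.1. IRQI with optional subspace acceleration**
>
> Given a unit vector $x_0$, for $k=0,1,2,\dots$
>
> 1. Set $\sigma_k=\rho_F(x_k)$ and take $\tau_k\le K\|T(\sigma_k)x_k\|$.
> 2. Find $y_k$ with $\|T(\sigma_k)y_k-T'(\sigma_k)x_k\|\le\tau_k\|T'(\sigma_k)x_k\|$.
> 3. *Single-vector version:* set $x_{k+1}=y_k/\|y_k\|$.
>
>    *Subspace version:* let $x_{k+1}$ minimize $\|T(\rho_F(y_k))x\|$ over the unit vectors $x$ of $\mathcal V_{k}=\operatorname{span}\{y_0,\dots,y_k\}$.

If $\sigma_k=\lambda$, the algorithm returns the null vector $v$ and stops. In the model of Section 2.2, each step needs one solve and one product.

### 3.1. The single-vector iteration

The error after one step can be much larger than $t^3$. The next result shows that the excess lies in a fixed space of dimension at most $r$.

**Lemma 3.2.** *There is a subspace $\mathcal W\subset v^\perp$, depending only on the problem, with $\dim\mathcal W\le r$ and the following property. If $t=\tan\angle(x_k,v)$ is sufficiently small, then $y_k$ is a nonzero multiple of $v+w$, where $w\perp v$ and*
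$$\|w\|\le Ct^{2s},\qquad \operatorname{dist}(w,\mathcal W)\le Ct^3 .$$

*Proof.* We omit the index $k$ and scale $x$ so that $v^Tx=1$. By (2.2), $\sigma-\lambda=O(t^2)$ and $\tau=O(t)$. Hence $b=T(\sigma)y$ satisfies $b=T'(\sigma)v+O(t)$ and $|v^Tb|\ge|\beta|/2$.

Let $\Pi=I-bv^T/(v^Tb)$, a bounded projector onto $v^\perp$. Local symmetry gives $\Pi T(\lambda)=T(\lambda)$. Thus $\Pi T(\sigma)$ is invertible on $v^\perp$, with inverse $T(\lambda)^\dagger+O(t^2)$. Since $\Pi T(\sigma)y=0$ and $y\ne0$, we have $v^Ty\ne0$ and
$$w=-\big(T(\lambda)^\dagger+O(t^2)\big)\,\Pi T(\sigma)v. \tag{3.1}$$
Now $T(\sigma)v=(\sigma-\lambda)T'(\sigma)v+O(|\sigma-\lambda|^s)$ and $\Pi T'(\sigma)v=O(t)$. This proves the first bound.

Let $\mathcal U=\operatorname{span}\{T'(\lambda)v,A_1v,\dots,A_rv\}$. This space contains $T_0'(\lambda)v$. Since $T_0\in C^{3/2}$, the vector $T(\sigma)v=(T(\sigma)-T(\lambda))v$ is within $O(t^3)$ of $\mathcal U$, and $b$ is within $O(t)$ of $\mathcal U$. As $v^TT(\sigma)v=O(t^2)$, it follows that $\Pi T(\sigma)v$ is within $O(t^3)$ of $\mathcal U$.

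The projector $\Pi_0=I-T'(\lambda)vv^T/\beta$ fixes $\Pi T(\sigma)v$ and annihilates $T'(\lambda)v$. By (3.1), the space $\mathcal W=T(\lambda)^\dagger\Pi_0\mathcal U$ has the required properties. □

The first bound uses only the $C^s$ norm of $T$, and not the form (2.1). We therefore have the following theorem.

**Theorem 3.3.** [Local convergence of single-vector IRQI] *Let $T\in C^s$, $1<s\le3/2$, and let $(\lambda,v)$ be as in Section 2.1. Then the single-vector version of Algorithm 3.1 converges locally with order at least $2s$.*

### 3.2. The iteration with subspace acceleration

Earlier iterates carry information about $\mathcal W$, which can be used to cancel most of the error in $y_k$. We quantify this without any assumption of general position.

Let $t_k=\tan\angle(x_k,v)$ and $t_0\le\varepsilon$. Scale $y_k=v+w_k$ as in Lemma 3.2, and let $a_k$ be the orthogonal projection of $w_k$ onto $\mathcal W$. Define operators $G_k$ on $\mathcal W$ and numbers $\eta_k$ by $\eta_0=\varepsilon$ and
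$$G_k=I+\sum_{j<k}\eta_j^{-6}a_ja_j^T,\qquad \eta_{k+1}^2=\Gamma^2(k+1)\big(\eta_k^6+a_k^TG_k^{-1}a_k\big). \tag{3.2}$$
We claim that $t_k\le\eta_k$ for all $k$, if the constant $\Gamma$ is large and $\varepsilon$ is then taken small.

Assume the claim up to index $k$. For $j\le k$, Lemma 3.2 gives
$$\|a_j\|\le C\eta_j^{2s},\qquad \|w_j-a_j\|\le C\eta_j^3 .$$
Hence $\eta_{j+1}\le C\Gamma\sqrt{j+1}\,\eta_j^2$, and by induction $\eta_{j+1}\le\eta_j/2$ for small $\varepsilon$. The usual formula for regularized least squares gives
$$a_k^TG_k^{-1}a_k=\min_{c_0,\dots,c_{k-1}}\Big\{\Big\|a_k+\sum_{j<k}c_ja_j\Big\|^2+\sum_{j<k}c_j^2\eta_j^6\Big\}.$$
The minimizer satisfies
$$|c_j|\le\|a_k\|\eta_j^{-3}\le C\eta_{j+1}^2\eta_j^{-3}\le C\Gamma^2(j+1)\eta_j,$$
so $\sum_j|c_j|\le1/2$ for small $\varepsilon$. Using the vector $y_k+\sum_jc_jy_j$ and the Cauchy–Schwarz inequality, we obtain
$$\sin\angle(v,\mathcal V_k)\le C\sqrt{k+1}\,\big(\eta_k^6+a_k^TG_k^{-1}a_k\big)^{1/2},$$
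with $C$ independent of $\Gamma$.

By (2.2), $|\rho_F(y_k)-\lambda|\le C\eta_k^{4s}\le C\eta_k^3$. For unit vectors $x$, the quantity $\|T(\lambda)x\|$ is comparable to $\sin\angle(x,v)$. Step 3 therefore yields $t_{k+1}\le C(\sin\angle(v,\mathcal V_k)+\eta_k^3)$. This proves the claim.

It remains to bound $\eta_k$. The determinant formula for a rank-one update and (3.2) give
$$\frac{\det G_{j+1}}{\det G_j}=\frac{\eta_{j+1}^2}{\Gamma^2(j+1)\eta_j^6}. \tag{3.3}$$
By the Cauchy–Binet formula, $\det G_k$ is the sum of the Gram determinants of all subfamilies of $\{\eta_j^{-3}a_j\}_{j<k}$ with at most $r$ members. These vectors have norms at most $C\eta_j^{2s-3}$. With $C\ge1$, these bounds are at least one and nondecreasing in $j$. Hadamard's inequality gives
$$\det G_k\le2^k\prod_{j=\max(0,k-r)}^{k-1}\big(C\eta_j^{2s-3}\big)^2 .$$
Multiplying (3.3) over $j<k$, we find
$$\eta_k\le\varepsilon\prod_{j<k}C\sqrt{j+1}\;\eta_j^{\kappa_{k-j}} .$$
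Lemma 2.1 with $z_k=\log\eta_k$ now gives the following result.

**Theorem 3.4.** [Local convergence of subspace IRQI] *Under the assumptions of Section 2.1, there are $C,\varepsilon_0>0$, depending only on $r,s,M,K$, with the following property. If $\tan\angle(x_0,v)\le\varepsilon\le\varepsilon_0$, then the subspace version of Algorithm 3.1 satisfies*
$$\tan\angle(x_k,v)\le(C\varepsilon)^{m_k}\qquad(k\ge0).$$
*In particular, its R-order is at least $q(r,s)$.*

## 4. A lower bound for all algorithms

We now show that the exponents $m_k$ cannot be improved. The idea is that an eigenvector error of size $e$ leaves the eigenvalue undetermined in an interval of length about $e^2$. On that interval the coefficients deviate from affine functions by about $e^{2s}$, in $r$ independent directions, while a solve removes only one direction of error.

In this section, $c$, $C$ and $O(\cdot)$ depend only on $r$ and $s$, unless stated otherwise.

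### 4.1. The scalar coefficients

We use the Weierstrass-type functions
$$f_i(\mu)=\sum_{n\ge1,\ n\equiv i\ (\mathrm{mod}\ r)}128^{-sn}\big(\cos(2\pi\,128^n\mu)-1\big),\qquad i=1,\dots,r. \tag{4.1}$$
They satisfy $f_i(0)=0$ and $|f_i|<1$. They are in $C^s$, as one sees by splitting the series for $f_i'(\mu)-f_i'(\tilde\mu)$ where $128^{-n}\approx|\mu-\tilde\mu|$.

For $\mu_0\in\mathbb R$ and $0<\delta\le1$, define the scaled Taylor remainders
$$\psi_i(u)=\delta^{-s}\big[f_i(\mu_0-\delta u)-f_i(\mu_0)+\delta uf_i'(\mu_0)\big],\qquad 0\le u\le1. \tag{4.2}$$
Both $\psi_i$ and $\psi_i'$ are bounded by a constant $C_0\ge1$.

**Lemma 4.1.** *For each $\ell\in(0,1]$ there is $c_\ell>0$, independent of $\mu_0$ and $\delta$, with the following property. Let $Q_0,\dots,Q_r$ be polynomials of degree at most two with values in a real Hilbert space, and put $\|Q\|=\max_i\max_{[0,1]}\|Q_i\|$. Then every interval $U\subset[0,1]$ of length $\ell$ has a subinterval of length $c_\ell$ on which*
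$$\Big\|Q_0(u)+\sum_{i=1}^r\psi_i(u)Q_i(u)\Big\|\ge c_\ell\|Q\| .$$

*Proof.* Here constants may also depend on $\ell$. By applying a norming linear functional, we may assume that the $Q_i$ are scalar. By equivalence of norms, we may normalize them so that $\max_i\max_U|Q_i|=1$. The function $F=Q_0+\sum\psi_iQ_i$ then has a bounded Lipschitz constant, so it suffices to prove $\max_U|F|\ge c$.

Let $R=\max_{i\ge1}\max_U|Q_i|$, attained at an index $i$ and a point $u_*$. If $R\le1/(2rC_0)$, then $\max_U|Q_0|=1$ and $\max_U|F|\ge1/2$.

Otherwise, let $\alpha_0\le\ell/4$ be a small constant. Choose $n\ge1$ with $n\equiv i\pmod r$ such that
$$\alpha=128^{-n}/(2\delta)\in[128^{-r}\alpha_0,\alpha_0].$$
Choose $u_0$ with $[u_0-\alpha,u_0+\alpha]\subset U$, $|u_0-u_*|\le3\alpha$ and $\mu_0-\delta u_0\in128^{-n}\mathbb Z$. Let $\Delta^2$ be the centered second difference at $u_0$ with step $\alpha$.

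The terms of (4.1) with index larger than $n$ contribute nothing to $\Delta^2\psi_1,\dots,\Delta^2\psi_r$. The term with index $n$ contributes $-4(2\alpha)^s$ to $\Delta^2\psi_i$. The absolute values of all contributions with smaller index sum to at most
$$\pi^2(2\alpha)^s\sum_{d\ge1}128^{-(2-s)d}\le\frac{\pi^2}{\sqrt{128}-1}(2\alpha)^s\le(2\alpha)^s .$$
Since $\Delta^2F=\sum_{j\ge1}Q_j(u_0)\Delta^2\psi_j+O(\alpha^2)$, we get $|\Delta^2F|\ge3R(2\alpha)^s-C\alpha^2$. As $s<2$, this is bounded below by a positive constant if $\alpha_0$ is small. □

### 4.2. Construction of the problem

We fix a small constant $\theta=\theta(r,s)>0$, and then take $0<\varepsilon\le\theta$ sufficiently small. In Sections 4.2 and 4.3, the constants $c$ and $C$ do not depend on $\theta$.

Put $p(\mu)=(\mu,f_1(\mu),\dots,f_r(\mu))$. We construct a symmetric operator on $\ell^2$ that is affine in $p=(p_0,\dots,p_r)$,
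$$\mathcal T(p)=A-p_0B+\sum_{i=1}^rp_iA_i,\qquad T(\mu)=\mathcal T(p(\mu)).$$
It is block tridiagonal with respect to orthogonal finite-dimensional spaces $H_0,H_1,\dots$, which we call *levels*. Its diagonal blocks are $D_j(p)$, and its subdiagonal blocks are $N_j(p):H_{j-1}\to H_j$. On the orthogonal complement of all levels it equals $(1-p_0/10)I$.

Let $x_0$ be a unit vector. We start with
$$H_0=\operatorname{span}\{x_0\},\quad H_1\cong\mathbb R^{r+1},\quad D_0=-p_0,\quad N_1=(\varepsilon,\theta p_1,\dots,\theta p_r)^T.$$
Gaussian elimination of the levels $1,2,\dots$ produces functions of $p$, defined by $K_1=0$, $h_1=N_1$, $\Phi_0=-p_0$, and
$$\begin{aligned}S_j&=D_j-K_j,& K_{j+1}&=N_{j+1}S_j^{-1}N_{j+1}^T,\\ h_{j+1}&=-N_{j+1}S_j^{-1}h_j,&\qquad \Phi_j&=\Phi_{j-1}-h_j^TS_j^{-1}h_j .\end{aligned} \tag{4.3}$$
After the levels $1,\dots,j-1$ have been eliminated, $\Phi_{j-1}$ is the diagonal entry at level $0$, and $h_j$ couples level $0$ to level $j$.

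At the $j$th query we choose a number $\sigma\in[-1,1]$, a number $g\in[\frac14,1]$, and an orthogonal projector $P$ on $H_j$ of rank at most one. We choose
$$H_{j+1}\cong H_j\oplus(\mathbb R^{r+1}\otimes H_j)$$
orthogonal to the earlier levels and to all vectors submitted so far. With $\hat p=p(\sigma)$, we set
$$D_j(p)=\Big(\frac1g-\frac{p_0-\sigma}{10}\Big)I+K_j(\hat p),\qquad N_{j+1}(p)x=\theta\big((I-P)x,\ (p-\hat p)\otimes x\big). \tag{4.4}$$
These blocks are affine in $p$, and $S_j(\hat p)=I/g$.

*Answering the queries.* The component of a submitted vector outside $H_0\oplus\dots\oplus H_j$ is orthogonal to all levels, so $\mathcal T$ acts on it as a known scalar.

For a product, we take $\sigma=0$, $g=1$ and $P=0$. The answer is then determined by (4.4).

For a solve, $\sigma$ is the submitted shift. We solve the system restricted to the levels $0,\dots,j$. After elimination, the components $y^{0}$ and $y^{j}$ of the solution at levels $0$ and $j$ satisfy
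$$\Phi_{j-1}(\hat p)\,y^0+\hat h^Ty^j=b^0,\qquad \hat h\,y^0+y^j/g=b^j .$$
Here $\hat h=h_j(\hat p)$, and the reduced right-hand sides $b^0,b^j$ do not depend on $g$. We shall choose $g$ so that $\Phi_j(\hat p)\ne0$. Then $y^j$ is a multiple of
$$\zeta(g)=\big(\Phi_{j-1}(\hat p)-g\|\hat h\|^2\big)b^j-\big(b^0-g\,\hat h^Tb^j\big)\hat h, \tag{4.5}$$
which is affine in $g$. If $\zeta\equiv0$, we replace it by a constant unit vector.

We let $P$ project onto $\operatorname{span}\{\zeta(g)\}$. Then $N_{j+1}(\hat p)y^j=0$. Hence the solution of the restricted system, extended by zero, solves the full system, whatever blocks are chosen later.

*Conditioning.* Consider complex $p$ with $\max_i|p_i|\le2$. For small $\theta$, induction in (4.3) gives
$$\|N_j\|\le C\theta,\qquad \|S_j-I/g\|\le\tfrac12,\qquad \|S_j^{-1}\|\le2,\qquad \|h_j\|\le(C\theta)^j .$$
By Cauchy's estimates on $[-1,1]^{r+1}$, the functions $S_j^{-1}$, $h_j$ and $\Phi_j+p_0$, with their first and second derivatives, are $O(1)$, $O(\theta)$ and $O(\theta^2)$, respectively.

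Thus $\Phi_j(p(\mu))$ has derivative in $[-2,-\frac12]$ and a unique zero $\lambda_j\in[-\frac12,\frac12]$, with $\lambda_0=0$. The same holds for $\Phi_\infty=\lim\Phi_j$, whose zero we call $\lambda$.

The compression of $T(\mu)$ to $H_0^\perp$ has spectrum in $[\frac12,5]$, and $\Phi_\infty(p(\mu))$ is its Schur complement. Hence $\lambda$ is the only eigenvalue in $[-1,1]$, its eigenspace is one-dimensional, and $\|T(\lambda)^\dagger\|\le2$. Also $T'(\mu)\le-I/20$ for small $\theta$. The problem therefore satisfies the assumptions of Section 2.1 with $M=M(r,s)$.

*The error.* Just before the $j$th query, put
$$p_*=p(\lambda_{j-1}),\qquad e=\|h_j(p_*)\| .$$
Initially $e=\varepsilon$. A superscript $+$ denotes the same quantity after the query, and we write $p^+=p(\lambda_j)$. From (4.3),
$$|\lambda_j-\lambda_{j-1}|\le4e^2,\qquad \|h_j(p^+)-h_j(p_*)\|\le C\theta e^2,\qquad e^+\le C\theta e\le e/2 . \tag{4.6}$$
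Consequently $|\lambda-\lambda_{j-1}|\le6e^2$.

Scale the eigenvector so that its component at level $0$ is one. Its remaining part has norm at most $2\|N_1(p(\lambda))\|\le3\varepsilon$. Its components at levels $j$ and $j+1$ satisfy $h_j+S_jv^j+N_{j+1}^Tv^{j+1}=0$ at $p(\lambda)$. Hence $\|v^j\|+\|v^{j+1}\|\ge ce$. All vectors submitted before the $j$th query are orthogonal to these two levels. Therefore
$$\tan\angle(x_0,v)\le3\varepsilon,\qquad \sin\angle(x,v)\ge ce\quad\text{for every $x\ne0$ submitted before query $j$.} \tag{4.7}$$

### 4.3. The effect of one query

To bound $e$ from below, we follow it together with $r$ higher-dimensional volumes. Write $h=h_j$, and let $Dh$ denote its derivative with respect to $p$. Put
$$\nu=\nabla\Phi_{j-1}(p_*),\qquad \mathcal D=\nu^\perp\subset\mathbb R^{r+1},\qquad J(z_0,d)=z_0h(p_*)+Dh(p_*)d\quad(z_0\in\mathbb R,\ d\in\mathcal D).$$
For $0\le l\le r$, define
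$$\omega_l=\max\big\{\|h(p_*)\wedge Dh(p_*)d_1\wedge\dots\wedge Dh(p_*)d_l\|:\ d_i\in\mathcal D,\ \|d_i\|\le1\big\}.$$
The norm of a wedge product is the volume spanned by its factors. Thus $\omega_0=e$ and $\omega_{l+1}\le C\omega_l$. Before the first query, $\omega_l=\varepsilon\theta^l$.

We use two facts about volumes.

**(V1)** If linear maps satisfy $\|E_1z\|\ge\alpha\|E_2z\|$ for all $z$, then the volume spanned by any $l$ columns of $E_1$ is at least $\alpha^l$ times that spanned by the same columns of $E_2$. This is the monotonicity of Gram determinants.

**(V2)** Let $\zeta$ be a unit vector, let $\Omega=y_0\wedge\dots\wedge y_l$, and let $\Omega_i$ be the same product without $y_i$. Then
$$\|\Omega\|\le2\sum_i\|y_i\|\,\|\zeta\wedge\Omega_i\| .$$
Indeed, $\Omega=\zeta\wedge\iota_\zeta\Omega+\iota_\zeta(\zeta\wedge\Omega)$, where $\iota_\zeta$ is contraction with $\zeta$. For the first term, use $\iota_\zeta\Omega=\sum_i(-1)^i(\zeta^Ty_i)\Omega_i$. The second term has norm at most $\|y_0\|\,\|\zeta\wedge\Omega_0\|$.

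**Lemma 4.2.** *There is $\gamma=\gamma(r,s)\in(0,1)$ such that the following hold for all sufficiently small $\varepsilon$.*

(i) *After a product, $\omega_l^+\ge\gamma\,\omega_l$ for $0\le l\le r$.*

(ii) *For a solve, $g$ can be chosen so that $\lambda_j\ne\sigma$ and*
$$\omega_r^+\ge\gamma\,e^2\omega_r,\qquad \omega_l^+\ge\gamma\,e^{2s-1}\omega_{l+1}\quad(0\le l<r).$$

*Proof.* **Step 1: a lower bound for $J^+$.** Put $\varphi=|\lambda_j-\sigma|\le2$ and $\chi=S_j^{-1}h$. For $d\in\mathcal D^+$, let
$$X=z_0\chi(p^+)+D\chi(p^+)d,\qquad Y=z_0h(p^+)+Dh(p^+)d .$$
By (4.3) and (4.4),
$$J^+(z_0,d)=-\theta\big((I-P)X,\ (p^+-\hat p)\otimes X+d\otimes\chi(p^+)\big).$$
Since $\nu^+=(-1,0,\dots,0)+O(\theta^2)$, we have $|\nu^+\cdot(p^+-\hat p)|\ge\varphi/2$, while $\nu^+\cdot d=0$. Contracting the second component with $\nu^+$ shows that its norm is at least $c\varphi\|X\|$. As $\|p^+-\hat p\|\le C\varphi$ and $\|\chi(p^+)\|\ge ce$, its norm is then also at least $ce\|d\|$.

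Next, $X=S_j(p^+)^{-1}Y+O(e\|d\|)$, where $\|S_j(p^+)\|\le5$ and $S_j(p^+)^{-1}=gI+O(\varphi)$. It follows that
$$\|J^+(z_0,d)\|\ge c\theta\big(\|(I-P)Y\|+\varphi\|Y\|+e\|d\|\big). \tag{4.8}$$
Since $e^+\le C\theta e$, this gives $e^+\|d\|\le C\|J^+(z_0,d)\|$. The same inequality holds before the first query, because $\varepsilon\le\theta$. Thus, at every stage,
$$e\|d\|\le C\|J(z_0,d)\|. \tag{4.9}$$

**Step 2: comparison with the old volumes.** Let $\dot p=p'(\lambda_{j-1})$, so that $\nu\cdot\dot p\in[-2,-\frac12]$. For $1\le i\le r$, let $d_i$ be the projection onto $\mathcal D$, along $\dot p$, of the coordinate vector belonging to $p_i$. The $d_i$ are bounded and form a basis of $\mathcal D$. The coordinates of $\xi\in\mathcal D$ in this basis are $\xi_i-\xi_0f_i'(\lambda_{j-1})$, so the basis is uniformly well conditioned.

Put $a_0=h(p_*)$ and $a_i=Dh(p_*)d_i$. For $\mathcal I\subset\{1,\dots,r\}$, let $a_{\mathcal I}$ be the wedge product of the $a_i$ with $i\in\mathcal I$. For $a\in H_j$ and $z=(z_0,\bar z)\in\mathbb R^{1+r}$, write
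$$E_az=z_0a+\sum_{i=1}^rz_ia_i .$$
By (4.9), $e^2|z_0|\le e\|E_{a_0}z\|+Ce\|\bar z\|\le C\|E_{a_0}z\|$. If $a-a_0=O(\theta e^2)$ and $\theta$ is small, it follows that $\|E_az\|\ge\frac12\|E_{a_0}z\|$. By (V1),
$$\max_{|\mathcal I|=l}\|a\wedge a_{\mathcal I}\|\ge c\,\omega_l\qquad\text{whenever } a-a_0=O(\theta e^2). \tag{4.10}$$

From (4.3) and (4.6), $\nu^+-\nu=O(e)$. The orthogonal projections $d_i^+$ of the $d_i$ onto $\mathcal D^+$ therefore satisfy $d_i^+-d_i=O(e)$. For $d=\sum z_id_i^+$ and $a=h(p^+)$, we get $Y=E_az+O(e\|\bar z\|)$. Hence (4.8) gives
$$\Big\|J^+\Big(z_0,\sum_iz_id_i^+\Big)\Big\|\ge c\theta\big(\|(I-P)E_az\|+\varphi\|E_az\|+e\|\bar z\|\big). \tag{4.11}$$

For a product, $P=0$, and (i) follows from (4.6), (4.10), (4.11) and (V1).

For a solve, $P$ has rank at most one. The map $I-P+\min(\varphi,1)P$ therefore multiplies every volume by at least $\min(\varphi,1)$, and we obtain
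$$\omega_l^+\ge c\theta^{r+1}\varphi\,\omega_l\qquad(0\le l\le r). \tag{4.12}$$
If $|\sigma-\lambda_{j-1}|\ge e$, take $g=1$. Then $\varphi\ge e/2$, and (4.12) implies (ii), because $2s-1\ge1$. From now on, assume $|\sigma-\lambda_{j-1}|<e$.

**Step 3: placing the eigenvalue.** Let $\delta=e^2/|\nu\cdot\dot p|$, and define $\psi_i$ by (4.2) with $\mu_0=\lambda_{j-1}$. We show that, for any $u\in[\frac12,\frac34]$, a suitable $g$ gives $\lambda_j=\lambda_{j-1}-\delta u$.

The corresponding point $p^+=p(\lambda_{j-1}-\delta u)$ satisfies
$$p^+-p_*=-\delta u\,\dot p+\delta^s\big(0,\psi_1(u),\dots,\psi_r(u)\big).$$
Hence
$$\Phi_{j-1}(p^+)=\nu\cdot(p^+-p_*)+O(e^4)=ue^2+O(e^{2s}).$$
Also $(h^TS_j^{-1}h)(p^+)=ge^2+O(e^3)$, uniformly for $g\in[\frac14,1]$. By the intermediate value theorem, some $g=g(u)$ gives $\Phi_j(p^+)=0$. For this $g$,
$$g=u+O(e^{2s-2}),\qquad \nu\cdot(p^+-p_*)=ge^2+O(e^3). \tag{4.13}$$

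Splitting $p^+-p_*$ along $\dot p$ and $\mathcal D$ gives
$$p^+-p_*=-g\delta\,\dot p+\delta^s\sum_i\psi_i(u)d_i+O(e^3).$$
Therefore $h(p^+)=\hat a+O(e^3)$, where
$$\hat a=a_0+g\,\dot a+\delta^s\sum_i\psi_i(u)a_i,\qquad \dot a=-\delta\,Dh(p_*)\dot p=O(\theta e^2).$$

We restrict $u$ to one of the two outer thirds of $[\frac12,\frac34]$, chosen so that $\varphi\ge\delta/24\ge e^2/48$ on it. Then $\lambda_j\neq\sigma$, and (4.12) gives the bound for $\omega_r^+$.

Moreover, $e^3|z_0|\le Ce^2(\|E_az\|+\|\bar z\|)$ for $a=h(p^+)$. The difference between $a$ and $\hat a$ is thus controlled by the last two terms in (4.11), and
$$\Big\|J^+\Big(z_0,\sum_iz_id_i^+\Big)\Big\|\ge c\theta\|(I-P)E_{\hat a}z\| .$$
Scale the affine function (4.5) so that $\max_{[0,1]}\|\zeta\|=1$. By (V1),
$$\omega_l^+\ge c\theta^{r+1}\,\|\zeta(g)\wedge\hat a\wedge a_{\mathcal I}\|\qquad(|\mathcal I|=l). \tag{4.14}$$

**Step 4: the choice of $u$.** We have
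$$\zeta(g)\wedge\hat a\wedge a_{\mathcal I}=Q_0(g)+\sum_i\psi_i(u)Q_i(g),$$
where
$$Q_0(g)=\zeta(g)\wedge(a_0+g\dot a)\wedge a_{\mathcal I},\qquad Q_i(g)=\delta^s\,\zeta(g)\wedge a_i\wedge a_{\mathcal I}.$$
These are polynomials of degree at most two whose coefficients do not depend on $u$.

Fix $l<r$, and take $g_0\in[0,1]$ with $\|\zeta(g_0)\|=1$. By (4.10), there is a set $\mathcal J$ of $l+1$ indices with
$$\|(a_0+g_0\dot a)\wedge a_{\mathcal J}\|\ge c\,\omega_{l+1}.$$
We have $\|a_0+g_0\dot a\|\le2e$ and $\|a_i\|\le C$. By (V2), at least one of the following holds:
$$\|\zeta(g_0)\wedge a_{\mathcal J}\|\ge c\,\omega_{l+1}/e,$$
$$\|\zeta(g_0)\wedge(a_0+g_0\dot a)\wedge a_{\mathcal J\setminus\{i\}}\|\ge c\,\omega_{l+1}\quad\text{for some } i\in\mathcal J .$$
Take $\mathcal I=\mathcal J\setminus\{i\}$, with any $i\in\mathcal J$ in the first case. The first case bounds $Q_i(g_0)$ from below, and the second bounds $Q_0(g_0)$. In both cases,
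$$\|Q\|\ge c\,e^{2s-1}\omega_{l+1}.$$

Apply Lemma 4.1 successively to these $r$ families of polynomials, for $l=0,\dots,r-1$. Start with the interval chosen in Step 3, and pass to a subinterval each time. This produces one $u$ such that $\|Q_0(u)+\sum\psi_i(u)Q_i(u)\|\ge c\|Q\|$ for every family.

By (4.13), replacing the argument $u$ of the polynomials by $g(u)$ changes each sum by $O(e^{2s-2})\|Q\|$. This is negligible, since $s>1$ and $e\le\varepsilon$. Now (4.14) completes the proof of (ii). □

### 4.4. The lower bound

We may assume that the algorithm never stops, and that it submits each output $x_k$ as an additional product. Let $e_k$ and $\omega_l(k)$ be the values of $e$ and $\omega_l$ just before solve number $k+1$. By (4.7), $\sin\angle(x_k,v)\ge ce_k$.

Decrease $\gamma$ so that $\gamma\le\theta^r$. Lemma 4.2 gives $\omega_l(0)\ge\gamma^{L_0+2}\varepsilon$ and
$$\omega_l(k+1)\ge\gamma^{L_{k+1}+2}e_k^{2s-1}\omega_{l+1}(k)\quad(l<r),\qquad \omega_r(k+1)\ge\gamma^{L_{k+1}+2}e_k^2\,\omega_r(k).$$
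Starting from $e_k=\omega_0(k)$, apply the first inequality $\min(k,r)$ times, and the second for the remaining steps. The result is
$$e_k\ge\varepsilon\prod_{j=0}^k\gamma^{L_j+2}\prod_{j=0}^{k-1}e_j^{\kappa_{k-j}} .$$
Lemma 2.1 with $z_k=\log(1/e_k)$ yields $e_k\ge(\gamma^{L+4}\varepsilon)^{m_k}$. Replacing $\varepsilon$ by $\varepsilon/3$, we have proved the main theorem.

**Theorem 4.3.** [Lower bound] *Let $r\ge1$ and $1<s\le3/2$, and let the $f_i$ be given by (4.1). There are $c,\varepsilon_0,M>0$, depending only on $r$ and $s$, with the following property. For every deterministic algorithm as in Section 2.2 and every $0<\varepsilon\le\varepsilon_0$, there are bounded symmetric operators $A,B,A_1,\dots,A_r$ on $\ell^2$ such that*

1. *$T(\mu)=A-\mu B+\sum_if_i(\mu)A_i$ satisfies the assumptions of Section 2.1 with the bound $M$;*
2. *$T'(\mu)\le-I/20$ on $[-1,1]$, and $\lambda$ is the only eigenvalue there;*
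3. *$\tan\angle(x_0,v)\le\varepsilon$;*
4. *with exact answers to its queries, the algorithm produces outputs that satisfy*
$$\sin\angle(x_k,v)\ge\big(c^{L+1}\varepsilon\big)^{m_k}\qquad\text{for all }k\ge0 .$$

## 5. Examples and consequences

Call an R-order *guaranteed* if some algorithm of Section 2.2 attains it on all problems of that section with given $r,s,M$, from all starting vectors within an angle of $v$ that depends only on $r,s,M$. Theorems 3.4 and 4.3 give the following.

**Corollary 5.1.** [Optimal order] *For $r\ge1$, $1<s\le3/2$ and sufficiently large $M$, the largest guaranteed R-order is $q(r,s)$. It equals $3$ if and only if $s=3/2$.*

For one rough coefficient, $q=s+\sqrt{(s-1)^2+2}$. Table 5.1 lists some values. Since $q(r,s)\to2s$ as $r\to\infty$, the order $2s$ of single-vector IRQI is the best that holds for every number of terms.

| | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ |
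|---|---|---|---|---|
| $s\downarrow1$ | 2.414 | 2.206 | 2.107 | 2 |
| $s=5/4$ | 2.686 | 2.575 | 2.531 | 2.5 |
| $s=3/2$ | 3 | 3 | 3 | 3 |

*Table 5.1. The optimal order $q(r,s)$ per linear solve.*

Single-vector iteration does not benefit from a small $r$. For $1<s<3/2$, consider
$$T(\mu)=\begin{bmatrix}-\mu&|\mu|^s\\|\mu|^s&1-\mu\end{bmatrix},\qquad \lambda=0,\qquad v=\begin{bmatrix}1\\0\end{bmatrix}.$$
For $x=(1,t)^T$ with small $t\neq0$, we have $\sigma=\rho_F(x)=t^2(1+o(1))$. By Cramer's rule, $T(\sigma)^{-1}T'(\sigma)x$ is a multiple of
$$\big(-1+o(1),\ (1-s)\sigma^s+O(|t|^3)\big)^T .$$
The new error is $(s-1)|t|^{2s}(1+o(1))$. Thus Rayleigh quotient iteration has order exactly $2s$, even with exact solves. The same holds for the exact single-vector Jacobi–Davidson method, whose iterates have the same directions [10, Section 4.2].

Finally, analyticity without a bound on higher derivatives does not improve the uniform estimates.

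**Corollary 5.2.** [Analytic problems of finite size] *Fix $k_0$, the bounds $L_k$, and $\varepsilon\le\varepsilon_0$. For $k\le k_0$, Theorem 4.3 remains valid in $\mathbb R^n$ for all sufficiently large $n$, with the $f_i$ replaced by trigonometric polynomials. The constants $c$ and $M$ still depend only on $r$ and $s$.*

*Proof.* The partial sums of (4.1) obey the same $C^s$ bounds as the full series. Each use of Lemma 4.1 in Step 4 needs only indices for which $128^{-n}$ is at least a constant multiple of $\delta$. During the first $k_0$ solves, induction on the solves gives $\delta\ge\frac12(\gamma^{L+4}\varepsilon/3)^{2m_{k_0}}$. Hence the argument applies to sufficiently long partial sums.

After $x_{k_0}$ has been submitted, define the last diagonal block by (4.4) with $g=1$ and $\sigma=0$, and add no further level. The dimension used is bounded in terms of $r$ and the number of queries. □

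## 6. Conclusions

For real, locally symmetric problems, the cubic convergence of IRQI proved in [10] extends to the class $C^{3/2}$. For $1<s<3/2$, no deterministic algorithm in our model can guarantee it in the class $C^s$. With $r$ rough coefficients, the optimal error exponent after $k$ solves is exactly $m_k$. Subspace IRQI attains it with tolerances proportional to the eigenvalue residual, so exact solves give no better order.

The lower bound is a worst-case statement in large dimension, and its coefficients are rough throughout the interval. It does not cover randomized algorithms or coefficients with only isolated singularities. We have not determined the optimal order in the absence of local symmetry.
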